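# A UNIVERSAL TRUST REGION FOR VALUE-BASED RLVR: STABLE CREDIT ASSIGNMENT ON EVERY REASONING DAG

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Value-based reinforcement learning with verifiable rewards (RLVR) regresses terminal rewards on policy log-ratios, with KL penalties toward a reference model and the previous iterate. Its justification is a consistency equation. A policy with bounded memory generally cannot satisfy this equation when the verifier reads the whole response, and the regression can then destroy the reward. We determine, within a factor of four, how much regularization prevents this. Consider all policies on a reasoning directed acyclic graph (DAG), with an arbitrary path-dependent reward in $[0,1]$. A last-iterate weight of $\sqrt2$ makes the exact iteration improve monotonically, regardless of depth, size or coverage. If the total KL weight is below $1/e$, one step can reduce the reward from $1/3$ to nearly zero. The proof rests on a new inequality: the stepwise credit learned under one policy predicts the reward of every other policy, with error at most $\sqrt2$ times their KL divergence. We derive a regret bound with nearly optimal dependence on misspecification, bounded total regret for verifiers that check each step, and a finite-sample guarantee without coverage assumptions.

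## 1 INTRODUCTION

RLVR improves the reasoning of large language models (LLMs) using one score per completed response. Value-based methods fit a policy and a value to this score through a squared trajectory residual (Nachum et al., 2017; Malkin et al., 2022; Yuan et al., 2025). They need no stepwise labels and no importance weights, but they can be unstable.

Anonymous (2027) study such a loss with two KL penalties: weight $\beta$ toward the reference model and weight $\zeta$ toward the last iterate. They interpret it as assigning latent credit to the steps of a reasoning DAG, and they observe repeated reward collapse when $\zeta=0$. Their theory leaves this observation unexplained. The regret bound assumes bounded density ratios and a comparator lying in every trust region, and its error terms need not vanish. The argument for $\zeta>0$ compares two upper bounds. We ask what credit the regression actually assigns, and how large $\zeta$ must be for that credit to be trusted.

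If every prefix has its own node, the population regression is exact and both questions are easy. They become difficult when prefixes merge, as they must for a policy with bounded memory. The verifier can then distinguish histories that the policy cannot. Fitting errors accumulate along a path and are exponentiated, so a rarely visited region may capture all the flow. One would expect the safe value of $\zeta$ to grow with the horizon or with the rarity of states.

We show that a universal constant suffices. Let $f_\pi$ be the least-squares fit of the reward $R$ by a sum of stepwise credits, computed under a policy $\pi$. For every other policy $\nu$ on the DAG,

$$\big|\mathbb E_\nu R-\mathbb E_\nu f_\pi\big|\le\sqrt2\,\omega\,\mathrm{KL}(\nu\|\pi),$$

where $\omega\le1$ measures how far $R$ is from a sum of stepwise rewards. Our contributions are as follows.

- **A universal trust region.** The iteration improves monotonically for $\zeta\ge\sqrt2$, on every DAG and for every verifier. It can collapse for $\beta+\zeta<1/e$, and it can collapse repeatedly for $\zeta=0$.
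- **Regret without coverage or realizability.** Misspecification is amplified only by the KL divergence of the comparator from the reference model. No algorithm making polynomially many verifier calls improves this by more than a logarithmic factor.
- **Stepwise credit from terminal rewards.** For $\beta=0$, the probability of taking a fatal step, summed over all iterations, is $O(\zeta/p)$, where $p$ is the initial success rate. This gives global convergence for verifiers that check each step.
- **Finite samples.** A thresholded version is stable with a batch size nearly linear in the number of edges, however small their visitation probabilities.

The closest stability result is that of Cen et al. (2022) for identical-interest games. In our terms, it covers DAGs on which all decisions are independent. The closest extrapolation result is that of Jia et al. (2025), which assumes additive rewards and pays factors of the horizon and of coverage. Appendix E gives further comparisons and credits.

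## 2 PRELIMINARIES

We fix a prompt and omit it from the notation.

**Definition 1** (Reasoning DAG)**.** A reasoning DAG is a finite acyclic multigraph with edge set $\mathcal E$, root $s_0$ and sink $\perp$, in which every node lies on a path from root to sink. An edge $a$ goes from $a^-$ to $a^+$. A response is a path $y=(a_0,\dots,a_{\ell-1})$ with nodes $s_0,\dots,s_\ell=\perp$ and length $\ell\le H$.

The prefix graph of Anonymous (2027) is a special case. A finite context window or a finite recurrent state gives a DAG with merged nodes.

A policy $\pi$ assigns a distribution over outgoing edges to each node other than $\perp$, and $\pi(y)=\prod_{a\in y}\pi(a)$. Let $\Pi$ contain all policies with positive edge probabilities. A comparator $\nu$ may also have zero probabilities; our bounds extend to this case by continuity. The *flow* $d_\pi$ gives the probability of visiting each edge or node. We write $D(\nu\|\pi)$ for the KL divergence between path laws.

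The reward is an arbitrary function $R(y)\in[0,1]$ of the whole path. Given $\pi_{\rm ref}\in\Pi$, set

$$r(\pi)=\mathbb E_\pi R,\qquad J(\pi)=r(\pi)-\beta D(\pi\|\pi_{\rm ref}).$$

For an edge function $g$, write $g(y)=\sum_{a\in y}g(a)$. We call such path functions *additive*. They form a vector space $\mathcal A$ containing the constants. Define

$$\omega=\min_{g\in\mathcal A}\Big[\max_y(R-g)(y)-\min_y(R-g)(y)\Big]\le1,\qquad \kappa=\sqrt2\,\omega .$$

**Example** (Arithmetic Reasoning). The task is to obtain 24 from $\{2,2,7,8\}$, and a node records the numbers that remain. The valid prefix "$7-2=5,\ 5-2=3$" and the invalid prefix "$2+2=5,\ 7-5=3$" both reach $\{3,8\}$. Either may be followed by "$3\times8=24$" or by "$3+8=24$". A verifier that checks every line accepts exactly one of these four paths. This forces $\omega\ge1/2$.

## 3 MAIN ALGORITHM

Let $\beta,\zeta\ge0$ and $\lambda=\beta+\zeta>0$. Starting from $\pi_0=\pi_{\rm ref}$, the *exact iteration* chooses $(\pi_t,V_t)\in\Pi\times\mathbb R$ to minimize

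$$\mathcal L_t(\pi,V)=\mathbb E_{y\sim\pi_{t-1}}\Big(V-R(y)+\beta\log\frac{\pi(y)}{\pi_{\rm ref}(y)}+\zeta\log\frac{\pi(y)}{\pi_{t-1}(y)}\Big)^2 .$$

This is the population loss of Anonymous (2027), with no hard constraint on the policy. When $\omega>0$, its minimum is positive. To describe the minimizer, define

$$Q_\pi(a)=\mathbb E_\pi[R\mid a\in y],\qquad Q_\pi(s)=\mathbb E_\pi[R\mid s\in y],\qquad A_\pi(a)=Q_\pi(a)-Q_\pi(a^-).$$

We call $A_\pi(a)$ the *credit* of the step $a$.

**Theorem 3.1** (Learned Credit)**.** *The $L^2(\pi)$ projection of $R$ onto $\mathcal A$ is $f_\pi(y)=r(\pi)+\sum_{a\in y}A_\pi(a)$. The loss $\mathcal L_t$ has a unique minimizer, given by*

$$\pi_t(y)=\pi_{\rm ref}(y)^{\beta/\lambda}\,\pi_{t-1}(y)^{\zeta/\lambda}\exp\Big(\frac{f_{\pi_{t-1}}(y)-V_t}{\lambda}\Big).\tag{3.1}$$

The regression therefore replaces the verifier by a sum of Monte Carlo advantages. This sum can be of order $H$ on rare paths, although $R\le1$. Since (3.1) is normalized over whole paths, these rare paths can dominate the next policy.

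## 4 CURVATURE OF THE REASONING FLOW

### 4.1 Extrapolation of Stepwise Credit

Our central result shows that exploiting errors in the learned credit always costs a proportional amount of KL divergence.

**Theorem 4.1** (Credit Extrapolation)**.** *For every reasoning DAG, every reward, every $\pi\in\Pi$ and every policy $\nu$,*

$$\big|r(\nu)-\mathbb E_\nu f_\pi\big|\le\sqrt2\,\omega\,D(\nu\|\pi).$$

*The constant $\sqrt2$ cannot be replaced by a number below $1/2$.*

The proof interpolates linearly between the two flows. Along this segment, the second derivative of the path law pairs a martingale running forward from the root with one running backward from the sink. The backward martingale records what the policy forgets when paths merge. Both have variance equal to the second derivative of the KL divergence, so the horizon never enters.

### 4.2 Flow Ratios Along a Path

Data processing bounds the Hellinger distance between two policies' state distributions at any fixed step. For the finite-sample analysis, we need the maximum over steps inside the expectation.

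**Lemma 4.2** (Maximal Inequality)**.** *For $\pi,\nu\in\Pi$,*

$$\mathbb E_\pi\max_h\Big(\sqrt{d_\nu(s_h)/d_\pi(s_h)}-1\Big)_+^2\le30\,D(\nu\|\pi).$$

## 5 REGRET GUARANTEE

We first show that stability needs both the trust region and some structure in the policy class. All three failures below occur with binary rewards and exact minimization.

**Theorem 5.1** (Reward Collapse)**.** *Fix $\epsilon\in(0,1)$.*

*(a) There is a two-step instance such that, for $\zeta=0$ and all sufficiently small $\beta>0$, we have $r(\pi_t)\le\epsilon$ for every even $t$ and $r(\pi_t)\ge1-\epsilon$ for every odd $t$.*

*(b) If $\beta+\zeta<1/e$, there is an instance with $r(\pi_0)\ge1/3$ and $r(\pi_1)\le\epsilon$.*

*(c) If $\Pi$ may be replaced by a one-parameter log-linear class, the collapse in (b) occurs for every choice of $\beta$ and $\zeta$.*

In (a), success erases the credit, so the policy returns almost to the reference model. In (b), continuing to reason earns credit at every step, so the next policy reasons for too long. A constant trust region rules out both behaviors.

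To measure stationarity, define

$$\mathrm{Gap}(\pi)=\max_\nu\big\{J(\nu)-2\zeta D(\nu\|\pi)\big\}-J(\pi)\ge0 .$$

**Theorem 5.2** (Universal Trust Region)**.** *Suppose $\zeta\ge\kappa$, which always holds if $\zeta\ge\sqrt2$. For every $t\ge1$ and every policy $\nu$,*

$$J(\pi_t)\ \ge\ V_t\ \ge\ J(\nu)-(\zeta+\kappa)D(\nu\|\pi_{t-1})+\lambda D(\nu\|\pi_t).\tag{5.1}$$

*Consequently,*

$$J(\pi_t)-J(\pi_{t-1})\ge\lambda D(\pi_{t-1}\|\pi_t),\qquad \sum_{t\ge0}\mathrm{Gap}(\pi_t)\le1 .$$

*If $\beta>0$, the iterates converge to a stationary point of $J$ in $\Pi$.*

As $\beta\to0$, the smallest weight that is safe for all instances thus lies between $1/e$ and $\sqrt2$. Inequality (5.1) also shows that the learned value never overestimates the new policy's objective. It yields the following global guarantee.

**Theorem 5.3** (Regret)**.** *Suppose $\zeta\ge\kappa$. For every policy $\nu$ and every $T\ge1$,*

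$$J(\nu)-J(\pi_T)\le\Big[(\kappa-\beta)_++\frac{\zeta+\kappa}{T}\Big]D(\nu\|\pi_{\rm ref}).$$

*If also $\beta\ge\kappa$, then $\sum_{t=1}^T[J(\nu)-J(\pi_t)]\le(\zeta+\kappa)D(\nu\|\pi_{\rm ref})$.*

If the comparator has density ratio at most $C$, then $D(\nu\|\pi_{\rm ref})\le\log C$. Misspecification is therefore amplified by $\log C$, whereas the usual change-of-measure argument gives $\sqrt C$. The next result shows that the product $\omega D$ is nearly optimal among all algorithms.

**Theorem 5.4** (Optimal Amplification)**.** *Consider algorithms that know the DAG and $\pi_{\rm ref}$, and may call the verifier on any path.*

*(a) Given $\lambda>0$ with $\lambda\ge\kappa$, there is an algorithm using $O(|\mathcal E|H^2\epsilon^{-2}\log(2|\mathcal E|/\delta))$ calls whose output $\hat\pi$ satisfies, with probability at least $1-\delta$,*

$$r(\nu)-r(\hat\pi)\le2\lambda D(\nu\|\pi_{\rm ref})+\epsilon\quad\text{for all }\nu .$$

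*(b) For integers $k\ge1$ and $H\ge\max(2k,4)$, there are a DAG with $H^3$ edges and a reference policy with the following property. For every algorithm making at most $N=H^k$ calls, some reward and comparator satisfy*

$$\omega D(\nu\|\pi_{\rm ref})\le4\log N,\qquad \mathbb E[r(\nu)-r(\hat\pi)]\ge1/2 .$$

Theorem 5.3 is strongest when $\omega$ is small. Binary verifiers often have $\omega$ of constant order, and for them we prove a different global statement. Call an edge *$\eta$-fatal* if every path through it has reward at most $\eta$. Let $\phi_t$ be the probability that a response from $\pi_t$ contains such an edge.

**Theorem 5.5** (Elimination of Fatal Steps)**.** *Let $\beta=0$, $\zeta\ge\sqrt2$ and $0\le\eta<p:=r(\pi_{\rm ref})$. For every DAG and every reward,*

$$\sum_{t\ge0}\phi_t\le\frac{122\,\zeta}{p-\eta}.$$

*In particular, suppose the verifier accepts exactly those paths whose edges all belong to an unknown set of valid steps. Then $\sum_{t\ge0}(1-r(\pi_t))\le122\,\zeta/p$. This bound is tight for the iteration up to a factor $O(\log(1/p))$.*

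The verifier never identifies the faulty step. Even so, the bound depends on neither the length of a derivation nor the number of possible mistakes.

## 6 FINITE-SAMPLE RESULTS

An edge missed by all rollouts does not enter the empirical regression, so a minimizer can give it arbitrary credit. We therefore estimate credits directly and shrink them toward zero.

Fix a number of iterations $T$ and set $\Lambda=\log(5|\mathcal E|T/\delta)$. At iteration $t$, draw $n$ independent rollouts from $\pi_{t-1}$. The observed rewards may be noisy, provided they lie in $[0,1]$ and have conditional mean $R(y)$.

1. Let $n(a)$ count the rollouts through $a$. Let $\tilde A(a)$ be their mean reward minus the mean reward of the rollouts through $a^-$.
2. Set $\hat A(a)=\operatorname{sign}(\tilde A(a))\big(|\tilde A(a)|-\sqrt{2\Lambda/n(a)}\big)_+$, with $\hat A(a)=0$ if $n(a)=0$.
3. At each node, subtract the $\pi_{t-1}$-mean of $\hat A$ over the outgoing edges. Call the result $\bar A$.
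4. Set $\pi_t(y)\propto\pi_{\rm ref}(y)^{\beta/\lambda}\pi_{t-1}(y)^{\zeta/\lambda}e^{\bar A(y)/\lambda}$. This takes one backward pass over the DAG.

**Theorem 6.1.** *Let $\zeta\ge10$ and $\epsilon_n=16|\mathcal E|\Lambda/n$. With probability at least $1-\delta$, for all $t\le T$,*

$$J(\pi_t)-J(\pi_{t-1})\ge\mathrm{Gap}(\pi_{t-1})-\epsilon_n .$$

*On this event, $\frac1T\sum_{t<T}\mathrm{Gap}(\pi_t)\le\frac1T+\epsilon_n$. If also $\beta=0$, $0\le\eta<p$ and $T\epsilon_n\le(p-\eta)/2$, then $\sum_{t<T}\phi_t\le366\,\zeta/(p-\eta)$.*

## 7 CONCLUSION

A constant last-iterate penalty suffices to stabilize trajectory regression on every reasoning DAG, and one of the same order is necessary when the reference penalty is small. The same inequality gives guarantees for regret and for stepwise credit.

The results concern the class of all policies on a given DAG. They do not cover arbitrary neural parameterizations, and Theorem 5.1(c) shows that some restriction is unavoidable. For a general verifier, the limit need not be globally optimal. The thresholds are worst-case, and the exact constant in $[1/e,\sqrt2]$ remains open.

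## REFERENCES

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme. A trajectorial interpretation of Doob's martingale inequalities. *Ann. Appl. Probab.*, 2013.

P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.

Anonymous. Principled reinforcement learning with verifiable rewards: Understanding LLM reasoning via diffusive flow. ICLR submission, 2027.

I. Attias, O. Levy, A. Ryabchenko, Y. Mansour, and U. Stemmer. Vanilla policy optimization is both optimal and differentially private for stochastic contextual bandits. arXiv:2609.33888, 2026.

H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.

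S. Cen, F. Chen, and Y. Chi. Independent natural policy gradient methods for potential games. arXiv:2204.05466, 2022.

D. Donoho. De-noising by soft-thresholding. *IEEE Trans. Inf. Theory*, 1995.

S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

A. Garsia. *Martingale Inequalities*. Benjamin, 1973.

A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, and D. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

T. Jaakkola, S. Singh, and M. Jordan. Reinforcement learning algorithm for partially observable Markov decision problems. *NeurIPS*, 1994.

Z. Jia, A. Rakhlin, and T. Xie. Do we need to verify step by step? arXiv:2502.10581, 2025.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

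H. Lu, R. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.

T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.

N. Malkin, M. Jain, E. Bengio, C. Sun, and Y. Bengio. Trajectory balance: Improved credit assignment in GFlowNets. *NeurIPS*, 2022.

O. Nachum, M. Norouzi, K. Xu, and D. Schuurmans. Trust-PCL. arXiv:1707.01891, 2017.

G. Neu, A. Jonsson, and V. Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.

G. Palaiopanos, I. Panageas, and G. Piliouras. Multiplicative weights update with constant step-size in congestion games. *NeurIPS*, 2017.

T. Perkins and D. Precup. A convergent form of approximate policy iteration. *NeurIPS*, 2002.

J. Peters and S. Schaal. Natural actor-critic. *Neurocomputing*, 2008.

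X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

Y. Yuan, F. Chen, Z. Jia, A. Rakhlin, and T. Xie. Trajectory Bellman residual minimization. arXiv:2505.15311, 2025.

## A TECHNICAL PROOFS FOR SECTION 3

Fix $\pi\in\Pi$ and write $d=d_\pi$. An edge function $m$ is *forward-centered* if $\sum_{a^-=s}d(a)m(a)=0$ for every node $s$. It is *backward-centered* if $\sum_{a^+=s}d(a)m(a)=0$ for every $s$.

Since $d(s_0)=d(\perp)=1$,

$$\pi(y)=\prod_h\frac{d(a_h)}{d(s_h)}=\prod_h\frac{d(a_h)}{d(s_{h+1})}.$$

A path can therefore be generated as a Markov chain from either end. Partial sums of a forward-centered function, read from the root, form a martingale. So do partial sums of a backward-centered function, read from the sink. We hold these sums constant once the path is exhausted. If $m$ and $m'$ are centered in the same direction, orthogonality of martingale increments gives

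$$\mathbb E_\pi[m(y)m'(y)]=\sum_a d(a)m(a)m'(a).\tag{A.1}$$

***Proof of Theorem 3.1.*** Given an edge function $g$, let $v(s)$ be its expected sum from $s$ to the sink. Then $m(a)=g(a)+v(a^+)-v(a^-)$ is forward-centered, and $g(y)=v(s_0)+m(y)$. Thus $\mathcal A$ is spanned by constants and forward-centered sums.

The function $A_\pi$ is forward-centered, so $\mathbb E_\pi f_\pi=r(\pi)$. For every forward-centered $m$,

$$\mathbb E_\pi[R\,m(y)]=\sum_a d(a)Q_\pi(a)m(a)=\sum_a d(a)A_\pi(a)m(a)=\mathbb E_\pi[f_\pi\, m(y)].$$

Hence $f_\pi$ is the projection. This argument holds for every real-valued $R$.

Every path law proportional to $e^{g(y)}$ belongs to $\Pi$. Indeed, set $F(\perp)=1$ and $F(s)=\sum_{a^-=s}e^{g(a)}F(a^+)$, and use the edge probabilities $e^{g(a)}F(a^+)/F(a^-)$. It follows that

$$(\pi,V)\mapsto V+\lambda\log\pi-\beta\log\pi_{\rm ref}-\zeta\log\pi_{t-1}$$

is a bijection from $\Pi\times\mathbb R$ onto $\mathcal A$. The loss is minimized exactly when this function equals $f_{\pi_{t-1}}$, which is (3.1). □

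## B TECHNICAL PROOFS FOR SECTION 4

We use two classical martingale estimates, with proofs included for completeness.

**Lemma B.1.** *Let $Y_0=0,Y_1,\dots,Y_H$ be a martingale. Both $\max_jY_j-Y_H$ and $Y_H-\min_jY_j$ have $L^2$ norm at most $\|Y_H\|_2$. In particular, $\|\max_jY_j-\min_jY_j\|_2\le2\|Y_H\|_2$.*

***Proof.*** Put $S_j=\max_{i\le j}Y_i$. Since $Y_j=S_j$ whenever $S_j>S_{j-1}$, the increment of $S_j^2-2S_jY_j$ equals

$$-2S_{j-1}(Y_j-Y_{j-1})-(S_j-S_{j-1})^2 .$$

Its expectation is nonpositive, so $\mathbb E(S_H-Y_H)^2\le\mathbb EY_H^2$. Apply the same argument to $-Y$. □

Let $\mathcal F_h$ be generated by the first $h$ edges, and put $\xi_h=\mathbb E[R\mid\mathcal F_{h+1}]-\mathbb E[R\mid\mathcal F_h]$.

**Lemma B.2.** *Suppose $R$ takes values in an interval of length $c$, and each $X_h\ge0$ is $\mathcal F_h$-measurable. Then $\mathbb E\sum_hX_h\xi_h^2\le\frac{c^2}4\,\mathbb E\max_hX_h$.*

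***Proof.*** Let $X_h^*=\max_{j\le h}X_j$ and $X_{-1}^*=0$. Then

$$\mathbb E\sum_hX_h^*\xi_h^2=\mathbb E\sum_j(X_j^*-X_{j-1}^*)\operatorname{Var}(R\mid\mathcal F_j).$$

Each conditional variance is at most $c^2/4$. □

Call a function $z$ on nodes and edges *balanced* if $z(s_0)=z(\perp)$, the function $m(a)=z(a)-z(a^-)$ is forward-centered, and $\bar m(a)=z(a)-z(a^+)$ is backward-centered. Put

$$M_h=\sum_{i<h}m(a_i),\qquad N_h=\sum_{i<h}\bar m(a_i).$$

Telescoping gives

$$z(s_h)-z(s_0)=M_h-N_h .\tag{B.1}$$

In particular, $M_\ell=N_\ell=:M$. Each $N_h$ is the final value of the backward martingale minus one of its intermediate values. Lemma B.1 therefore gives

$$\big\|\max_hN_h\big\|_2\le\|M\|_2,\qquad \mathbb E\max_hN_h^2\le2\,\mathbb EM^2 .\tag{B.2}$$

***Proof of Theorem 4.1.*** We may assume $\nu\in\Pi$. Subtracting an additive function from $R$ leaves $R-f_\pi$ unchanged, so we may also assume that $R$ takes values in an interval of length $\omega$.

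*Step 1: interpolate the flows.* Let $d_u=(1-u)d_\pi+ud_\nu$. This is the flow of the policy $\pi_u(a)=d_u(a)/d_u(a^-)$. Define $\psi(u)=r(\pi_u)$ and $K(u)=D(\pi_u\|\pi)$.

Fix $u\in[0,1]$ and take expectations under $\pi_u$. By flow conservation, $z=(d_\nu-d_\pi)/d_u$ is balanced for $\pi_u$, with $z(s_0)=0$. Differentiating

$$K(u)=\sum_ad_u(a)\log\frac{d_u(a)}{\pi(a)}-\sum_{s\ne\perp}d_u(s)\log d_u(s)$$

twice and using (A.1) gives

$$K''(u)=\sum_ad_u(a)z(a)^2-\sum_{s\ne\perp}d_u(s)z(s)^2=\sum_ad_u(a)m(a)^2=\mathbb EM^2 .$$

*Step 2: differentiate the path law.* Write $m_h=m(a_h)$. We have $\partial_u\log\pi_u(y)=M$ and

$$\partial_u^2\log\pi_u(y)=-\sum_h\big(z(a_h)^2-z(s_h)^2\big)=-\sum_h\big(m_h^2+2z(s_h)m_h\big).$$

Since $M^2=\sum_h(m_h^2+2M_hm_h)$, identity (B.1) yields

$$\frac{\partial_u^2\pi_u(y)}{\pi_u(y)}=2\sum_h\big(M_h-z(s_h)\big)m_h=2\sum_hN_hm_h .$$

*Step 3: compare curvatures.* The variable $N_h$ is $\mathcal F_h$-measurable. The variable $m_h$ is $\mathcal F_{h+1}$-measurable and has mean zero given $\mathcal F_h$. Therefore

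$$\psi''(u)=2\,\mathbb E\Big[R\sum_hN_hm_h\Big]=2\,\mathbb E\sum_hN_hm_h\xi_h .$$

By Cauchy–Schwarz, Lemma B.2 and (B.2),

$$|\psi''(u)|\le2\Big(\mathbb E\sum_hm_h^2\Big)^{1/2}\Big(\frac{\omega^2}4\,\mathbb E\max_hN_h^2\Big)^{1/2}\le\sqrt2\,\omega\,\mathbb EM^2=\sqrt2\,\omega K''(u).$$

*Step 4: integrate.* We have $K(0)=K'(0)=0$. Multiplying by $1-u$ and integrating over $[0,1]$ gives

$$|\psi(1)-\psi(0)-\psi'(0)|\le\sqrt2\,\omega\,D(\nu\|\pi).$$

At $u=0$, additivity of $M$ gives $\psi'(0)=\mathbb E_\pi[RM]=\mathbb E_\pi[f_\pi M]$. This is the derivative of the affine function $u\mapsto\mathbb E_{\pi_u}f_\pi$. Hence $\psi(0)+\psi'(0)=\mathbb E_\nu f_\pi$, which proves the inequality.

For the lower bound on the constant, take two successive pairs of parallel edges, labeled 0 and 1. Let $R$ be the exclusive-or of the two labels and let $\pi$ be uniform, so $f_\pi\equiv1/2$. If $\nu$ chooses label 1 with probability $1/2+\epsilon$ at each step, the error is $2\epsilon^2$, while $D(\nu\|\pi)=4\epsilon^2+O(\epsilon^4)$. □

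***Proof of Lemma 4.2.*** Write $d=d_\pi$, $D=D(\nu\|\pi)$, $w=d_\nu/d$ and $u=\sqrt w$. The function $w$ is balanced, with $w(s_0)=w(\perp)=1$. For either sign,

$$\sum_ad_\nu(a)\log\frac{w(a)}{w(a^\pm)}=D .$$

For the minus sign this is the chain rule, and the difference between the two sums telescopes along paths. Using balance and the inequality $x\log(x/x')-x+x'\ge(\sqrt x-\sqrt{x'})^2$, we obtain

$$\sum_ad(a)\big(u(a)-u(a^\pm)\big)^2\le D.\tag{B.3}$$

Let $u_{\rm out}(s)$ and $u_{\rm in}(s)$ be the $d$-weighted averages of $u(a)$ over the edges leaving and entering $s$. By Jensen's inequality, both are at most $u(s)$. Define

$$\alpha(a)=u(a)-u_{\rm out}(a^-),\qquad \bar\alpha(a)=u(a)-u_{\rm in}(a^+),\qquad c(s)=u(s)-u_{\rm in}(s)\ge0 .$$

Then

$$u(a^+)-u(a^-)\le\alpha(a)-\bar\alpha(a)+c(a^+).\tag{B.4}$$

The functions $\alpha$ and $\bar\alpha$ are forward- and backward-centered, respectively. Centering reduces second moments, so (A.1) and (B.3) bound the variance of each path sum by $D$. Let $W\ge0$ be the largest sum of $\alpha-\bar\alpha$ over a contiguous, possibly empty, part of the path. Lemma B.1 gives $\|W\|_2\le4\sqrt D$.

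Balance also gives $\sum_{a^+=s}d(a)(u(a)-u(s))^2=2d(s)u(s)c(s)$. Hence $C=\sum_{h\ge1}u(s_h)c(s_h)$ satisfies $\mathbb EC\le D/2$.

Let $U=\max_hu(s_h)\ge1$ and $L=\max(1,\sqrt C)$. Suppose $U>L$, and let $j$ attain the maximum. Let $i<j$ be the last earlier index with $u(s_i)\le L$. Summing (B.4) from $s_i$ to $s_j$ gives

$$U\le L+W+C/L\le1+W+2\sqrt C .$$

The final bound also holds if $U\le L$. Thus $\|U-1\|_2\le(4+\sqrt2)\sqrt D$, and $(4+\sqrt2)^2<30$. □

## C TECHNICAL PROOFS FOR SECTION 5

***Proof of Theorem 5.1.*** (a) Take two successive binary choices, with reward 1 if at least one label is 1. The reference policy chooses 1 with probability $u_0=\epsilon/4$ at each step. By (3.1), both steps of $\pi_t$ use a common probability $u_t$, and

$$\operatorname{logit}u_t=\operatorname{logit}u_0+(1-u_{t-1})/\beta .$$

Put $\theta=e^{-1/(2\beta)}/u_0$. For small $\beta$, we have $\theta\le\min(\epsilon,\beta\log2)$. If $u_{t-1}\le2u_0$, then $u_t\ge1-\theta$. If $u_{t-1}\ge1-\theta$, then $u_t\le u_0e^{\theta/\beta}\le2u_0$. The claim follows from $u_t\le r(\pi_t)\le2u_t$.

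(b) Choose an integer $k\ge2$ so large that $q=1-1/k$ satisfies

$$q^k>1/3,\qquad \lambda k\log(1/q)<1/e .$$

Since $q^{k-1}>1/e$, we can then choose $K\ge k$ with

$$q^k-q^{K+1}>1/3,\qquad \Delta:=q^{k-1}-(K+1)q^K/k\ge1/e .$$

Take internal nodes $c_1,\dots,c_L$. The reference policy moves from the root to $c_j$ with probability proportional to $k$ for $j=1$, and to 1 for $j\ge2$. At $c_j$ with $j<L$, it continues to $c_{j+1}$ with probability $q$ and otherwise stops at $\perp$. At $c_L$ it must stop. The reward is 1 exactly when the number of continuation edges lies in $[k,K]$. As $L\to\infty$, $r(\pi_0)\to q^k-q^{K+1}>1/3$.

Let $G,G'$ be independent, with $\Pr(G\ge i)=\Pr(G'\ge i)=q^i$ for integers $i\ge0$. Given a visit to $c_j$, the number of earlier continuations has the law of $\min(G,j-1)$. Thus, for $K+2\le j\le L-K-1$,

$$Q(\text{stop})=\Pr(k\le G\le K),\qquad Q(\text{continue})=\Pr(k\le G+G'+1\le K).$$

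Since $\Pr(G+G'+1\ge i)=q^i+i(1-q)q^{i-1}$, the second quantity exceeds the first by $\Delta$. Continuing therefore has credit $(1-q)\Delta=\Delta/k$.

The policy $\pi_1$ is proportional to the product of the edge weights $\pi_0(a)e^{A_{\pi_0}(a)/\lambda}$. Each continuation edge just considered has weight $\gamma=qe^{\Delta/(k\lambda)}>1$. All credits lie in $[-1,1]$, so the longest path has weight at least $c\gamma^L/L$, where $c>0$ does not depend on $L$. Rewarded paths have at most $K+2$ edges, so their total weight is at most $e^{(K+2)/\lambda}$. Hence $r(\pi_1)\to0$.

(c) Take three responses with features $\varphi=(0,1,K)$ and rewards $(0,1,0)$. The reference policy gives mass $K^{-3}$ to the last response and splits the rest equally. Use the class $\pi_\theta\propto\pi_{\rm ref}e^{\theta\varphi}$. The first regression gives

$$\lambda\theta=\operatorname{Cov}(R,\varphi)/\operatorname{Var}(\varphi)\to1\qquad(K\to\infty).$$

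The last response then has unnormalized weight $K^{-3}e^{\theta K}\to\infty$, while the other weights stay bounded. Thus $r(\pi_0)\to1/2$ and $r(\pi_1)\to0$. □

***Proof of Theorem 5.2.*** By (3.1), every policy $\nu$ satisfies

$$\mathbb E_\nu f_{\pi_{t-1}}-\beta D(\nu\|\pi_{\rm ref})-\zeta D(\nu\|\pi_{t-1})=V_t-\lambda D(\nu\|\pi_t).\tag{C.1}$$

Taking $\nu=\pi_t$ and applying Theorem 4.1 gives

$$J(\pi_t)\ge V_t+(\zeta-\kappa)D(\pi_t\|\pi_{t-1})\ge V_t .$$

Applying Theorem 4.1 to a general $\nu$ in (C.1) gives the other half of (5.1).

The choice $\nu=\pi_{t-1}$ proves monotone improvement. Maximizing over $\nu$ gives $J(\pi_t)-J(\pi_{t-1})\ge\mathrm{Gap}(\pi_{t-1})$. These increments sum to at most 1, because $J(\pi_0)\ge0$ and $J\le1$.

For convergence, we use Theorem 3.2 of Absil et al. (2005). In ascent form, it states that a bounded sequence $\theta_t$ converges if $J$ is real-analytic, equal successive values imply equal successive iterates, and, for some $c>0$,

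$$J(\theta_t)-J(\theta_{t-1})\ge c\,\|\nabla J(\theta_{t-1})\|\,\|\theta_t-\theta_{t-1}\| .$$

Parameterize $\pi\propto\pi_{\rm ref}e^\theta$, with $\theta\in\mathcal A$ taken modulo constants. Then $J$ is analytic and $\theta_t=(\zeta\theta_{t-1}+f_{\pi_{t-1}})/\lambda$. This sequence is bounded, because $\zeta<\lambda$ and $|f_\pi|\le H+1$.

The derivative of $J$ at $\theta_{t-1}$ in a direction $g\in\mathcal A$ is

$$\operatorname{Cov}_{\pi_{t-1}}(g,R-\beta\theta_{t-1})=\lambda\operatorname{Cov}_{\pi_{t-1}}(g,\theta_t-\theta_{t-1}).$$

On bounded sets of parameters, the covariance form is bounded and uniformly positive definite. Hence, for some constants $C,c'>0$,

$$\|\nabla J(\theta_{t-1})\|\le C\|\theta_t-\theta_{t-1}\|,\qquad D(\pi_{t-1}\|\pi_t)\ge c'\|\theta_t-\theta_{t-1}\|^2 .$$

Together with the improvement bound, these verify the hypotheses. The gradient bound also shows that the limit is stationary. □

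***Proof of Theorem 5.3.*** Put $\Delta_t=J(\nu)-J(\pi_t)$, $D_t=D(\nu\|\pi_t)$ and $c=\zeta+\kappa$. By Theorem 5.2, $\Delta_t$ is nonincreasing and $\Delta_t\le cD_{t-1}-\lambda D_t$.

If $\beta\ge\kappa$, then $\lambda\ge c$, and telescoping gives $T\Delta_T\le\sum_{t=1}^T\Delta_t\le cD_0$.

Otherwise, put $\gamma=\lambda/c<1$ and $S=\sum_{t=0}^{T-1}\gamma^t$. Multiplying the $t$-th inequality by $\gamma^{t-1}$ and summing gives $S\Delta_T\le cD_0$. Finally,

$$1/S=1-\gamma+\gamma^T/S\le1-\gamma+1/T,\qquad c(1-\gamma)=\kappa-\beta .\qquad\square$$

***Proof of Theorem 5.4.*** (a) To sample from $\pi_{\rm ref}$ conditioned on an edge $a$, run the backward chain from $a^-$ and the forward chain from $a^+$. By Hoeffding's inequality, the stated number of calls estimates every $Q_{\pi_{\rm ref}}(a)$ within $\epsilon/(4H)$. Node values are known averages of edge values, so every credit is estimated within $\epsilon/(2H)$.

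Let $\hat f$ be $f_{\pi_{\rm ref}}$ with the estimated credits, so $|\hat f-f_{\pi_{\rm ref}}|\le\epsilon/2$ on every path. Output $\hat\pi\propto\pi_{\rm ref}e^{\hat f/\lambda}$, which does not depend on the constant term of $\hat f$. This policy maximizes $\mathbb E_\nu\hat f-\lambda D(\nu\|\pi_{\rm ref})$ over $\nu$. Two applications of Theorem 4.1 give

$$r(\hat\pi)\ge\mathbb E_{\hat\pi}\hat f-\lambda D(\hat\pi\|\pi_{\rm ref})-\frac\epsilon2\ge r(\nu)-2\lambda D(\nu\|\pi_{\rm ref})-\epsilon .$$

(b) Take $H$ successive groups of $H^2$ parallel edges, with the uniform reference policy. Draw a path $y^\star$ uniformly, and let $X(y)$ count the edges that $y$ shares with it. Set $R=(X-k)_+/(H-k)$.

Since $X$ is additive, $\omega\le k/(H-k)\le2k/H$. The policy $\nu$ concentrated on $y^\star$ has reward 1 and divergence $2H\log H$. Thus $\omega D(\nu\|\pi_{\rm ref})\le4\log N$.

For any fixed path $y$,

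$$\Pr(R(y)>0)\le\binom H{k+1}H^{-2(k+1)}\le H^{-(k+1)} .$$

Run the algorithm with every answer set to zero, and draw one more path from its output. These at most $N+1$ paths are independent of $y^\star$. With probability at least $1-2/H$, all have zero reward, and then this run agrees with the real one. Hence $\mathbb E\,r(\hat\pi)\le2/H\le1/2$ on average over $y^\star$, and so for some $y^\star$. □

The next lemma serves both the exact and the sampled iteration.

**Lemma C.1.** *Let $\beta=0$, $\zeta\ge\sqrt2$ and $0\le\eta<p=r(\pi_0)$. Suppose policies in $\Pi$ satisfy $r(\pi_{t+1})-r(\pi_t)\ge\mathrm{Gap}(\pi_t)-\epsilon$ for $t<T$, where $0\le T\epsilon\le(p-\eta)/2$. Then*

$$\sum_{t<T}\phi_t\le122\,\zeta\Big(\frac1{p-\eta}+\frac{4T\epsilon}{(p-\eta)^2}\Big).$$

***Proof.*** Put $\mu_t=r(\pi_t)-\eta$. Since gaps are nonnegative, $\mu_t\ge\mu_0/2>0$ for $t\le T$. Fix $t$, write $\pi=\pi_t$, and let $\sigma^2=\sum_ad_\pi(a)A_\pi(a)^2$.

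*Fatal steps force large credit.* The function $Q_\pi$ is balanced, with $m=A_\pi$ and $\|M\|_2=\sigma$. By (B.1),

$$r(\pi)-Q_\pi(a_h)=N_h-M_{h+1}\le\max_jN_j+\max_j(-M_j).$$

By (B.2) and Lemma B.1, the right side has $L^2$ norm at most $3\sigma$. An $\eta$-fatal edge has $Q_\pi(a)\le\eta$, so Markov's inequality gives $\phi_t\le9\sigma^2/\mu_t^2$.

*Large credit forces progress.* For $0<\theta<1$, let $w=1+\theta(Q_\pi-r(\pi))\ge1-\theta$. Then $wd_\pi$ gives the visitation probabilities of the path law $\pi(y)(1+\theta(R(y)-r(\pi)))$. It is therefore the flow of a policy $\nu\in\Pi$, with

$$\nu(a)/\pi(a)=1+\theta A_\pi(a)/w(a^-).$$

We have $\mathbb E_\nu f_\pi=r(\pi)+\theta\sigma^2$. Bounding KL by $\chi^2$ at each node gives $D(\nu\|\pi)\le\theta^2\sigma^2/(1-\theta)$. By Theorem 4.1 and $\kappa\le\zeta$, the choice $\theta=1/(6\zeta+1)$ yields

$$\mathrm{Gap}(\pi)\ge\theta\sigma^2-\frac{3\zeta\theta^2\sigma^2}{1-\theta}=\frac{\sigma^2}{12\zeta+2}.$$

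*Summation.* With $c=1/(108\zeta+18)$, we have shown $\mu_{t+1}+\epsilon\ge\mu_t+c\mu_t^2\phi_t$. Since $\mu_t\phi_t\le1$,

$$\frac1{\mu_{t+1}}\le\frac1{\mu_{t+1}+\epsilon}+\frac{4\epsilon}{\mu_0^2}\le\frac1{\mu_t}-\frac{c\,\phi_t}{1+c}+\frac{4\epsilon}{\mu_0^2}.$$

Sum over $t$ and use $(1+c)/c=108\zeta+19\le122\zeta$. □

***Proof of Theorem 5.5.*** By (5.1), Lemma C.1 applies with $\epsilon=0$ for every $T$. For a verifier that checks each step, a path fails exactly when it contains a 0-fatal edge. Thus $\phi_t=1-r(\pi_t)$ when $\eta=0$.

For tightness, take $H\ge2$ successive binary choices with a uniform reference policy, and let only label 1 be valid. Then $p=2^{-H}$, and the common probability $u_t\ge1/2$ of label 1 satisfies

$$\operatorname{logit}u_{t+1}=\operatorname{logit}u_t+u_t^{H-1}/\zeta .$$

While $u_t^H\le2p$, each increment is at most $4p/\zeta$. A reward above $2p$ requires $\operatorname{logit}u_t\ge\log(2u_t)>(\log2)/H$. So at least $\zeta\log2/(4pH)$ iterates fail with probability at least $1/2$. □

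## D TECHNICAL PROOFS FOR SECTION 6

***Proof of Theorem 6.1.*** Fix an iteration and condition on the past. Write $\pi=\pi_{t-1}$, $d=d_\pi$ and $A=A_\pi$.

*Step 1: estimation.* Given which rollouts visit a particular edge or node, their rewards are independent with mean $Q_\pi$. Hoeffding's inequality, together with $n(a^-)\ge n(a)$, gives

$$|\tilde A(a)-A(a)|\le\sqrt{2\Lambda/n(a)}$$

for all visited edges, except with probability $4|\mathcal E|e^{-\Lambda}$. A Chernoff bound gives $n(a)\ge nd(a)/2$ whenever $nd(a)\ge8\Lambda$, except with probability $|\mathcal E|e^{-\Lambda}$. The total failure probability over $T$ iterations is at most $\delta$.

On the good event, $\hat A(a)$ lies between 0 and $A(a)$, and $(\hat A(a)-A(a))^2\le\min\{1,8\Lambda/n(a)\}$. Considering separately whether $nd(a)\ge8\Lambda$, we get

$$d(a)\big(\hat A(a)-A(a)\big)^2\le16\Lambda/n\quad\text{for every edge}.$$

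Let $b=\bar A-A$, which is $\hat A-A$ centered at each node. At a node $s$, the values of $\hat A-A$ lie in $[Q_\pi(s)-1,Q_\pi(s)]$, so $|b|\le1$. The local variances $v(s)=\sum_{a^-=s}\pi(a)b(a)^2$ satisfy

$$\sum_sd(s)v(s)\le\epsilon_n,\qquad v(s)\le\sum_{a^-=s}\pi(a)A(a)^2.\tag{D.1}$$

*Step 2: change of policy.* Fix $\nu\in\Pi$, and put $w=d_\nu/d$ and $D=D(\nu\|\pi)$. The edge chosen at a node is independent of the path to that node. Therefore

$$d(a)A(a)=\mathbb E_\pi\sum_h\mathbf 1\{a_h=a\}\,\xi_h .$$

By Cauchy–Schwarz, $d(a)A(a)^2\le\mathbb E_\pi\sum_h\mathbf 1\{a_h=a\}\xi_h^2$. Using $w\le2+(w-2)_+$, then (D.1), and then Lemma B.2, we obtain

$$\begin{aligned}\sum_sd_\nu(s)v(s)&\le2\epsilon_n+\mathbb E_\pi\sum_h(w(s_h)-2)_+\,\xi_h^2\\&\le2\epsilon_n+\tfrac14\,\mathbb E_\pi\max_h(w(s_h)-2)_+\\&\le2\epsilon_n+15D .\end{aligned}$$

The last line uses $(w-2)_+\le2(\sqrt w-1)_+^2$ and Lemma 4.2.

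Let $D_s$ be the KL divergence of $\nu$ from $\pi$ at node $s$. The variational formula for KL, with $e^x\le1+x+x^2$ for $|x|\le1$, gives

$$\Big|\sum_{a^-=s}\nu(a)b(a)\Big|\le4D_s+v(s)/4 .$$

Summing with weights $d_\nu(s)$ yields $|\mathbb E_\nu b(y)|\le8D+\epsilon_n/2$. By Theorem 4.1, the function $\hat f(y)=r(\pi)+\bar A(y)$ therefore satisfies

$$|r(\nu)-\mathbb E_\nu\hat f|\le10D(\nu\|\pi)+\epsilon_n/2\tag{D.2}$$

simultaneously for all policies $\nu$.

*Step 3: improvement.* As in (C.1), $\pi_t$ maximizes $\mathbb E_\nu\hat f-\beta D(\nu\|\pi_{\rm ref})-\zeta D(\nu\|\pi)$ over $\nu$. Apply (D.2) first to $\pi_t$ and then to an arbitrary $\nu$. Since $\zeta\ge10$,

$$J(\pi_t)\ge J(\nu)-2\zeta D(\nu\|\pi)-\epsilon_n .$$

This proves the first claim. The second follows by summation, and the third follows from Lemma C.1. □

## E ADDITIONAL WORKS

### E.1 Value-based RL

Perkins and Precup (2002) prove convergence of approximate policy iteration when the improvement operator is sufficiently smooth, with an instance-dependent threshold. Monte Carlo action values for aliased states appear in Jaakkola et al. (1994). Regressing returns on summed scores is the basis of episodic natural actor-critic (Peters and Schaal, 2008). Theorem 3.1 applies these ideas to the trajectory loss, and we regard it as a starting point for the later results.

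Cen et al. (2022) prove monotone improvement for independent decisions when, in our notation, $\zeta\ge\min(\sqrt H,2)$. In that setting every node is visited with probability one, so the rare regions behind Theorem 5.1(b) cannot arise. Oscillation of multiplicative updates with large steps is also known in games (Palaiopanos et al., 2017).

### E.2 RLVR and Outcome Supervision

Huang et al. (2026) prove global convergence for several methods that reset the KL reference, including squared-loss methods. They treat softmax-linear policies and count gradient steps, with costs polynomial in the base model's coverage. Our results are complementary: they need a DAG policy class but allow every reward. Attias et al. (2026) obtain near-optimal contextual-bandit regret for exponential-weights updates driven by realizable regression.

Jia et al. (2025) transfer the error of an additive reward model between policies with a factor of order $H^{3/2}\sqrt C$, where $C$ is a state-action density ratio. Ren and Xie (2026) obtain a factor $\sqrt{HC}$ for mean-square misspecification of trajectory preferences. These mean-square conditions differ from our uniform quantity $\omega$.

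For uniform misspecification, least squares over general classes can suffer amplification by the density ratio (Amortila et al., 2024). General linear features lead to a factor of roughly the square root of the dimension (Du et al., 2020; Lattimore et al., 2020). Theorem 4.1 replaces both factors by a KL divergence for path features. Theorem 5.4(b) adapts the needle-in-a-haystack argument of the last two works.

### E.3 Flows and Martingales

The correspondence between flows and policies underlies trajectory balance (Malkin et al., 2022) and the mirror-descent view of regularized control (Neu et al., 2017). Theorem 4.1 establishes relative smoothness in the sense of Bauschke et al. (2017) and Lu et al. (2018), and our derivation of (5.1) follows their method.

The forward–backward decomposition is a discrete analogue of that of Lyons and Zheng (1988). Lemma B.1 is a pathwise form of Doob's inequality (Acciaio et al., 2013). Lemma B.2 is the standard estimate behind martingale $H^1$–BMO duality (Garsia, 1973). The shrinkage property used in Section 6 follows Donoho (1995).
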